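# A Short Proof of the Nonlinear Eigenvector Characterization of Convex Minimization Over the Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a finite convex function on the plane be minimized over the joint numerical range of two complex Hermitian matrices. A theorem of Lu states that a vector attains the minimum exactly when it solves a nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv) at the smallest eigenvalue. We give a short, self-contained proof of this theorem, including the case of non-differentiable objective functions. The proof uses neither the Toeplitz–Hausdorff theorem nor any separation theorem. The smooth case is settled by rotating the phase of one eigenvector, and the general case follows by averaging the objective function. Convexity of the numerical range is obtained as a consequence.

## 1 Introduction

This paper is concerned with the problem

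$$\min_{x\in\mathbb{C}^n\setminus\{0\}} F(\rho(x)) \qquad\text{with}\qquad \rho(x)=\left[\frac{x^HAx}{x^Hx},\ \frac{x^HBx}{x^Hx}\right]^T, \tag{1}$$

where $A,B\in\mathbb{C}^{n\times n}$ are Hermitian and $F:\mathbb{R}^2\to\mathbb{R}$ is convex and continuous. The image of $\rho$ is the joint numerical range $W=W(A,B)$. It is compact, since it is also the image of the unit sphere. The choice $F(y)=\|y\|_2$ gives the Crawford number, and the non-smooth choice $F(y)=\max\{y_1,y_2\}$ occurs in multicast beamforming. Lu [1, Thm. 1] characterized the global minimizers of (1) as the solutions of an NEPv at the smallest eigenvalue, and based a family of algorithms on this result.

The existing proofs known to us start from the Toeplitz–Hausdorff theorem that $W$ is convex. In [1], the set $W$ is separated from a strict sublevel set of $F$. A theorem on normals to sublevel sets then turns the separating vector into a subgradient, and an empty sublevel set is treated as a separate case. The shortest alternative we know combines the Toeplitz–Hausdorff theorem with the optimality condition for a convex function over a convex set [2, Thm. 27.4], which itself rests on separation. Those two citations contain all the work. In fact, Lu's theorem gives back the Toeplitz–Hausdorff theorem in a few lines (see Section 3). Convexity of the range also underlies the related characterization for three matrices in [3].

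Our contribution is a proof that dispenses with both tools, rather than reproving them. The simplification comes from the order of the argument. Convexity of $W$ requires joining two arbitrary points of $W$. We first use stationarity, after which only two *eigenvectors of the same matrix* need to be joined. For such a pair, one change of phase removes all cross terms, and the segment is given by an explicit formula. The subgradient is then produced as a limit of gradients. The only prerequisites are calculus, the spectral theorem, and compactness.

The individual devices are classical. A choice of phase is the key step in the usual proofs of the Toeplitz–Hausdorff theorem; see, e.g., [4]. Perturbing an optimizer toward another eigenvector is the standard way to prove the aufbau principle in Hartree–Fock theory [5], and it is used for an NEPv arising from maximization in [6, Thm. 2.1]. Closest in spirit to our smooth step is [7, Thm. 4.2], where the complex structure rules out non-global local minimizers of a generalized trust-region problem. A phase rotation likewise yields a descent direction in [8]. Obtaining subgradients from averaged functions is also well known [9]. We claim only the combination of these devices into a proof of Lu's theorem, which we have not seen elsewhere.

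Section 2 contains the theorem and its complete proof. Section 3 gives two consequences and an example, and Section 4 concludes.

**Notation.** We write $\jmath$ for the imaginary unit, $e_1,e_2$ for the coordinate vectors in dimension two, and $\lambda_{\min}(H)$ for the smallest eigenvalue of a Hermitian matrix $H$. Derivatives are taken in the real sense. The subdifferential $\partial F(y)$ consists of all $g\in\mathbb{R}^2$ with $F(z)\ge F(y)+g^T(z-y)$ for every $z\in\mathbb{R}^2$.

## 2 Global optimality and the nonlinear eigenvalue problem

For $g\in\mathbb{R}^2$, let $H_g=g_1A+g_2B$. The Rayleigh quotient of $H_g$ at $x\ne0$ is $g^T\rho(x)$. It is minimal exactly at the eigenvectors for the smallest eigenvalue, so

$$H_gx=\lambda_{\min}(H_g)\,x \quad\Longleftrightarrow\quad g^T\rho(x)\le g^Tw\ \text{ for all } w\in W. \tag{2}$$

**Theorem 1** (Lu [1, Thm. 1])**.** *Let $A,B\in\mathbb{C}^{n\times n}$ be Hermitian, and let $F:\mathbb{R}^2\to\mathbb{R}$ be convex and continuous. A nonzero $x\in\mathbb{C}^n$ is a global minimizer of (1) if and only if*

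$$H_gx=\lambda_{\min}(H_g)\,x\qquad\text{for some } g\in\partial F(\rho(x)). \tag{3}$$

In the notation of [1], the matrix $H_g$ in (3) is $H(x)$, and (3) is the NEPv $H(x)x=\lambda x$ with $\lambda=\lambda_{\min}(H(x))$.

### 2.1 Smooth objective functions

For a smooth objective function, necessity is a local statement and requires no convexity.

**Lemma 1.** *Let $x$ be a local minimizer of $f\circ\rho$, where $f:\mathbb{R}^2\to\mathbb{R}$ is differentiable at $\rho(x)$, and let $g=\nabla f(\rho(x))$. Then $H_gx=\lambda_{\min}(H_g)\,x$.*

*Proof.* Scale $x$ so that $\|x\|_2=1$, and put $\lambda=g^T\rho(x)$. By the chain rule, the derivative of $f\circ\rho$ at $x$ in a direction $h$ equals that of the Rayleigh quotient $g^T\rho$, namely $2\,\mathrm{Re}\,h^H(H_gx-\lambda x)$. It vanishes for all $h$, so $H_gx=\lambda x$.

Suppose that $H_gv=\mu v$ with $\mu<\lambda$ and $\|v\|_2=1$. Then $g\ne0$ and $x^Hv=0$, and hence

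$$g_1\,x^HAv+g_2\,x^HBv=x^HH_gv=0 .$$

The complex numbers $x^HAv$ and $x^HBv$ therefore lie on one line through the origin. After multiplying $v$ by a scalar of modulus one, both have real part zero. For $0\le t\le 1$, the unit vector $x_t=\sqrt{1-t}\,x+\sqrt t\,v$ then satisfies

$$\rho(x_t)=(1-t)\rho(x)+t\rho(v).$$

Since $g^T(\rho(v)-\rho(x))=\mu-\lambda$, we obtain

$$f(\rho(x_t))=f(\rho(x))+t(\mu-\lambda)+o(t)<f(\rho(x))$$

for small $t>0$. As $x_t\to x$ when $t\to0$, this contradicts local minimality. □

### 2.2 Extension to non-smooth objective functions

For $k=1,2,\dots$, we average $F$ over a small centered square:

$$F_k(y)=\frac{k^2}{4}\int_{y_1-1/k}^{y_1+1/k}\int_{y_2-1/k}^{y_2+1/k}F(z)\,dz_2\,dz_1 .$$

As an average of translates of $F$, the function $F_k$ is convex. Because $F$ is continuous, $F_k\to F$ pointwise, and $F_k$ is continuously differentiable by the fundamental theorem of calculus. Averaging the inequality $F(y+h)+F(y-h)\ge2F(y)$ over $h$ gives $F_k\ge F$.

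*Proof of Theorem 1.* Put $y=\rho(x)$. We begin with necessity, so let $y$ minimize $F$ over $W$. Choose a minimizer $y_k$ of $F_k$ over the compact set $W$, and let $g_k=\nabla F_k(y_k)$. Then $F_k(y_k)\ge F(y_k)\ge F(y)$. Lemma 1 with $f=F_k$, together with (2), gives $g_k^Ty_k\le g_k^Tw$ for all $w\in W$. Since the convex function $F_k$ lies above its tangent plane,

$$F_k(z)\ \ge\ F_k(y_k)+g_k^T(z-y_k)\ \ge\ F(y)+g_k^T(z-w)\qquad\text{for all } z\in\mathbb{R}^2,\ w\in W .$$

With $w=y$ and $z=y\pm e_i$, this reads $\pm g_k^Te_i\le F_k(y\pm e_i)-F(y)$. The right-hand sides converge, so the sequence $(g_k)$ is bounded. Any of its limit points $g$ satisfies

$$F(z)\ \ge\ F(y)+g^T(z-w)\qquad\text{for all } z\in\mathbb{R}^2,\ w\in W . \tag{4}$$

Setting $w=y$ in (4) gives $g\in\partial F(y)$. Setting $z=y$ gives $g^Ty\le g^Tw$ for all $w\in W$. By (2), this proves (3).

Sufficiency is the same one-line argument as in [1]. If (3) holds, the subgradient inequality and (2) give $F(w)\ge F(y)+g^T(w-y)\ge F(y)$ for all $w\in W$. □

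## 3 Consequences

The convexity of $W$, from which the earlier proofs start, now follows from the smooth case alone.

**Corollary 1** (Toeplitz–Hausdorff)**.** *For Hermitian $A,B\in\mathbb{C}^{n\times n}$, the set $W(A,B)$ is convex.*

*Proof.* Let $p$ be a convex combination of points of $W$, and let $y$ minimize $f(z)=\frac12\|z-p\|_2^2$ over $W$. By Lemma 1 and (2), $(y-p)^T(w-y)\ge0$ for all $w\in W$, and hence also for $w=p$. Thus $p=y\in W$. □

Lemma 1 assumes only local minimality, which gives a second consequence.

**Corollary 2.** *If $x$ is a local minimizer of (1) and the convex function $F$ is differentiable at $\rho(x)$, then $x$ is a global minimizer.*

*Proof.* By Lemma 1, condition (3) holds with $g=\nabla F(\rho(x))$. Apply Theorem 1. □

In particular, for a differentiable convex $F$, an eigenvector that fails the global certification of [1, Sec. 3.4] is not even a local minimizer.

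**Example 1.** The change of phase in Lemma 1 cannot be avoided. Let

$$A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad F(y)=\tfrac12\|y\|_2^2 .$$

Real vectors are mapped by $\rho$ onto the unit circle, so $x=e_1$ minimizes $F\circ\rho$ among them. Yet $H_g=A$ at this point, and $x$ belongs to the largest eigenvalue. The proof of Lemma 1 replaces the lower eigenvector $e_2$ by $v=\jmath e_2$. Then $\rho(x_t)=[1-2t,\,0]^T$, which reaches the minimum over complex vectors at $t=1/2$.

## 4 Conclusions

We have proved the NEPv characterization of [1] for every finite convex function on the plane and every pair of complex Hermitian matrices, with no assumption on eigenvalue multiplicities. The matrices enter through one observation: a real linear relation between two complex numbers allows both to be rotated onto the imaginary axis. Non-smoothness is handled by a single limit, and both optimality conditions are read off from inequality (4). The phase step is specific to two matrices, and we make no claim about three or more.

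## References

[1] D. Lu. Nonlinear eigenvector methods for convex minimization over the numerical range. Preprint, December 20, 2018; later published in *SIAM J. Matrix Anal. Appl.*, 41, 2020. Our numbering and our description of the proof refer to the preprint.

[2] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[3] D. Lu, A. Prajapati, P. Sharma, and S. Bora. Eigenvalue backward errors of Rosenbrock systems and optimization of sums of Rayleigh quotient. arXiv:2407.03784, 2024.

[4] K. Gustafson. The Toeplitz–Hausdorff theorem for linear operators. *Proc. Amer. Math. Soc.*, 25:203–204, 1970.

[5] V. Bach, E. H. Lieb, and J. P. Solovej. Generalized Hartree–Fock theory and the Hubbard model. *J. Stat. Phys.*, 76:3–89, 1994.

[6] Z. Bai and D. Lu. Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent field iteration. *SIAM J. Matrix Anal. Appl.*, 45(1):84–111, 2024. Numbering as in arXiv:2211.05179.

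[7] J. Wang, M. Song, and Y. Xia. On local minimizers of generalized trust-region subproblem. arXiv:2108.13729, 2021.

[8] E. Shen. Rayleigh-residual flow I: normal matrices. arXiv:2609.24901, 2026.

[9] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets. The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.*, 33(1):149–167, 1995.
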